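# The halving method in multivariate Lagrange random variate generation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A multivariate Lagrange distribution is the law of the total progeny vector of a multitype Galton-Watson process. We give one exact generator for all such processes that die out almost surely and whose offspring and initial laws are built from mixtures, independent sums, and geometric and Poisson compounding, with rational parameters. It uses only fair bits. Its expected time is bounded by the mean of a fixed polynomial in the lengths of the input and the output, with the number of types included in the input. For irreducible processes, critical or not, the expected time is polynomial in the input length alone. The same method generates the exact move counts for $n$ steps of a probabilistic pushdown automaton with rational probabilities, in expected time polynomial in the size of the automaton and in $\log n$.

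## 1. Multivariate Lagrange distributions.

This paper shows how to generate the census of a branching population with many types in time polynomial in the space needed to write down the model and the census.

Consider a Galton-Watson process with $d$ types. Let $f_i(s)$, $s=(s_1,\dots,s_d)$, be the offspring generating function of type $i$, and let $y(s)$ be the generating function of the initial population. Let $N_i$ count all individuals of type $i$, and put $|N|=\sum_iN_i$. When $|N|<\infty$ almost surely, $N$ has generating function $y(g(s))$, where
$$g_i(s)=s_if_i(g(s)),\qquad 1\le i\le d$$
(Good, 1960). The case $d=1$ is the family of Consul and Shenton (1972).

For $d=1$, Devroye (1992) proposed two general generators, and each meets an obstacle. The branching process method produces the generations one by one. Its expected time is infinite for a critical process with finite variance. The uniform bounding method requires the values $P\{N=n\}$, which are in general intractable. Indeed, with $f=1$ and $y(s)=\prod_j(1+s^{w_j})/2$, deciding whether $P\{N=n\}>0$ is the subset sum problem. Our method visits no generations and computes no point probabilities.

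A *description* is a list of generating functions $v_1,\dots,v_r$ in which $v_i=s_i$ for $i\le d$, and each later $v_i$ has one of the forms
$$\text{(a) }1,\qquad\text{(b) }pv_j+(1-p)v_k,\qquad\text{(c) }v_jv_k,\qquad\text{(d) }\frac{1-p}{1-pv_j},\qquad\text{(e) }e^{\lambda(v_j-1)}.$$
Here $j,k<i$, and $p\in(0,1)$ and $\lambda\in(0,1]$ are rational. The description says which lines are $f_1,\dots,f_d$ and $y$. Its length in bits is $\ell\ge\max(r,2)$. We write $\kappa$ for the number of communicating classes among the $d$ types, singletons included. The letter $C$ denotes universal constants, and poly denotes universal polynomials.

Our two main results follow.

**PROPERTY 1.** *There is an algorithm, using only fair random bits, that takes any description with $|N|<\infty$ almost surely and returns a vector distributed exactly as $N$. Its number $T$ of bit operations satisfies*
$$ET\le C\,E\big(\ell+\log(1+|N|)\big)^C\qquad\text{and}\qquad ET\le(2^\kappa\ell)^C .$$
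*In particular, $ET$ is always finite, and it is polynomial in $\ell$ for irreducible processes.*

Exponential dependence on $\kappa$ cannot be avoided, because the output can be that long (Section 5).

A *probabilistic pushdown automaton* has finitely many states, stack symbols and moves. In state $q$ with top symbol $X$, it picks a move according to rational probabilities depending on $(q,X)$. The move sets a new state and replaces $X$ by at most two symbols. The automaton starts with one symbol, and we assume that the stack never empties. (A machine that halts can be made to idle.)

**PROPERTY 2.** *There is an algorithm, using only fair random bits, that takes such an automaton and an integer $n\ge1$ and returns the number of uses of each move during the first $n$ steps, with the exact joint distribution. Its expected number of bit operations is polynomial in the bit length of the automaton and in $\log n$.*

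These counts determine the state at time $n$ and the number of copies of each symbol on the stack. No recurrence or stability assumption is made. The two results cover the following families, with all parameters written in binary.

**A. THE CLASSICAL FAMILIES.** Repeated squaring gives short descriptions of $s^k$, of binomial and Poisson laws, and of negative binomial laws with integer shape. We obtain the Borel-Tanner, Consul, Haight and Poisson-Poisson distributions, critical cases included.

**B. THE MULTIVARIATE BOREL-TANNER DISTRIBUTION.** Here $f_i(s)=\exp\sum_j\lambda_{ij}(s_j-1)$, with a rational mean matrix of spectral radius at most one. This is a standard model for outbreak sizes in a structured population.

**C. STOCHASTIC CONTEXT-FREE GRAMMARS.** Every finitely supported rational offspring law has a short description. We can thus generate the symbol counts of an almost surely terminating grammar without deriving the word.

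**D. MARKOV-MODULATED QUEUES.** A discrete-time quasi-birth-death process is a pushdown automaton whose stack is a counter. Property 2 yields the queue length at time $n$ jointly with the number of services completed.

The closest earlier results that we know are of two kinds. Devroye (1989) gave a uniformly fast generator for the Poisson-Poisson family, which in the real-number model remains faster than ours for that family. Bodini and Durand (2026), building on Devroye (2012) and later work, generate a numerical profile of a context-free tree conditioned on size $n$ in polylogarithmic expected time. Their analysis is for a given specification as $n$ grows. We do not condition on size, but our specification is part of the input, and the bounds are uniform in the number of types and in all parameters. For numerical computation of multitype progeny probabilities, see Okada and Nishiura (2026).

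Several ingredients are borrowed. The iteration in Section 3 is a generating function version of the tree contraction of Miller and Reif (1985). It is related to logarithmic reduction (Latouche and Ramaswami, 1993; Poloni, 2013) and to combinatorial forms of Newton's method (Décoste, Labelle and Leroux, 1982; Esparza, Kiefer and Luttenberger, 2010; Pivoteau, Salvy and Soria, 2012). Reading sums and products as random choices is the Boltzmann principle of Duchon et al. (2004). For finite Markov chains, Athènes and Bulatov (2014) recover visit counts by undoing an elimination. The point here is that contraction turns the whole branching process into a small acyclic circuit *without subtraction*. Acyclicity lets us treat all individuals in bulk, and the absence of subtraction makes the numerical work insensitive to criticality.

## 2. The size of the expanded process.

We first give each line of the description its own type. An individual of type $i\le d$ has one child, whose type is the line representing $f_i$. An individual of type $i>d$ has, in the five cases:

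- (a) no child;
- (b) one child, of type $j$ with probability $p$ and of type $k$ otherwise;
- (c) two children, of types $j$ and $k$;
- (d) two children, of types $j$ and $i$, with probability $p$, and none otherwise;
- (e) a Poisson $(\lambda)$ number of children of type $j$.

This *expanded process* starts with one individual of type $o$, the line representing $y$. Let $\nu=(\nu_1,\dots,\nu_r)$ be its total progeny, and put
$$L=\log_2(1+|\nu|).$$

Start at an individual of type $i$, and follow each line of descent up to and including its first individual of type at most $d$. Call the result a *group*. By induction on $i$, the members of types $1,\dots,d$ in the group have generating function $v_i$. We may therefore identify $N$ with $(\nu_1,\dots,\nu_d)$.

**PROPERTY 3.** *Suppose that $|N|<\infty$ almost surely. For each $b\ge1$ there is a constant $C_b$ such that*
$$EL^b\le C_b\,E\big(\ell+\log(1+|N|)\big)^b,\qquad EL^b\le C_b\,(2^\kappa\ell^3)^b .$$

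The second bound rests on a tail estimate of the kind found by Brázdil et al. (2015). We prove the uniform version that we need.

**PROOF.** Adding a line multiplies the largest expected group size by at most $3$, or by at most $2/(1-p)$ in case (d). The product of the factors $1/(1-p)$ is at most $2^\ell$, so every group has expected size at most $6^\ell$.

The population consists of the ancestor's group and one group below each individual of type at most $d$. Let $X_0,X_1,\dots$ be their sizes in order of discovery, with $X_j=0$ for $j>|N|$. Then $W=6^{-\ell}\sum_jX_j/(j+1)^2$ has $EW\le2$, and
$$|\nu|\le6^\ell(1+|N|)^2W .$$
This proves the first bound and shows that $|\nu|<\infty$ almost surely.

For the second bound, discard the types that cannot be reached from $o$. Fix $\varepsilon\in(0,1)$ and put $u_i=1-E_i(1-\varepsilon)^{|\nu|}$, where $E_i$ refers to an ancestor of type $i$. Every possible family of at most two children has probability at least $\delta=2^{-4\ell}$. Put $R=2r\delta^{-3r-1}$.

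Take a communicating class $\mathcal K$ of the expanded process. Let $u^*$ be the maximum of $u$ on $\mathcal K$. Let $\eta$ be $\varepsilon$ plus the maximum of $u$ over the types outside $\mathcal K$ reachable from it, an empty maximum being zero. The mean number of children is at most two, so for $i\in\mathcal K$,
$$u_i\le2\eta+E_i\Big(1-\prod_{\text{children in }\mathcal K}(1-u_{\rm child})\Big).\tag{1}$$

Suppose first that no member of $\mathcal K$ can have two children in $\mathcal K$. The descendants within $\mathcal K$ then form a Markov chain that terminates almost surely. From any type it terminates within $r$ steps with probability at least $\delta^r$. Iterating (1) gives $u^*\le2\eta r\delta^{-r}\le R\eta$.

Otherwise, call $\mathcal K$ nonlinear. Its mean matrix is irreducible. It has spectral radius at most one, because the process dies out (Harris, 1963, Chapter II). Let $w$ be its left Perron vector, with largest entry one. If $j,k\in\mathcal K$ and type $j$ can have a child of type $k$, then $w_k\ge\delta w_j$ and $u_j\ge\delta u_k$. Hence $w_j\ge\delta^r$ and $u_j\ge\delta^ru^*$ throughout $\mathcal K$.

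The expression inside the expectation in (1) is at most the sum of the $u_{\rm child}$. Some type has, with probability at least $\delta$, exactly two children, of types $j,k\in\mathcal K$. For that family the expression is smaller than the sum by $u_ju_k$. Multiplying (1) by $w_i$ and summing gives
$$\sum_{i\in\mathcal K}w_iu_i\le2r\eta+\sum_{i\in\mathcal K}w_iu_i-\delta^{3r+1}(u^*)^2 .$$
Thus $u^*\le\sqrt{R\eta}$.

A nonlinear class must contain a type at most $d$, so there are at most $\kappa$ such classes. Induction over the classes, descendants first, yields $u_o\le(2R)^r\varepsilon^{2^{-\kappa}}$. Taking $\varepsilon=1/n$, we obtain
$$P\{|\nu|\ge n\}\le2u_o\le2^{C\ell^3}n^{-2^{-\kappa}},\qquad n>1 .$$
Integration gives the second bound. ∎

## 3. Halving a system of equations.

A *series* is a formal power series in markers $z_1,\dots,z_r$ with nonnegative coefficients. Its *order*, written ord, is the least degree of a monomial in it, and is infinite for the zero series. For vectors and matrices we take the minimum over the entries. We write $G(1)$ for the value of $G$ when all markers equal one, and we put
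$$\mathcal E_m(u)=\sum_{n\ge m}\frac{u^n}{n!}.$$

Consider a vector $x$ of $r$ series of positive order satisfying
$$x=c+Ax+B\varphi(x).\tag{2}$$
Here $c$ is a vector of series, $A$ and $B$ are $r\times r$ matrices of series, and each coordinate of $\varphi(x)$ is either a product $x_jx_k$ or a term $\mathcal E_2(\lambda x_j)$. We call (2) a *simple system of size $\ell$* if:

- $r\le\ell$, and the entries of $c,A,B$ are linear forms in the markers;
- their nonzero coefficients have the form $\theta$ or $\theta e^{-\lambda}$;
- every $\theta$ and $\lambda$ is a positive rational of $O(\ell)$ bits, and every $\lambda$ is at most one;
- $x_i(1)\le1$ for all $i$, and $x_o(1)=1$ for a designated index $o$.

For the expanded process, let $x_i=E_i[z^\nu;\,|\nu|<\infty]$. Then $x_i$ is $z_i$ times the offspring generating function of type $i$, evaluated at $x$. In case (e) this reads
$$x_i=z_ie^{-\lambda}\big(1+\lambda x_j+\mathcal E_2(\lambda x_j)\big),$$
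and the other cases are at most quadratic. We thus have a simple system of size $\ell$.

Both kinds of nonlinear term reproduce themselves under a shift:
$$(a_j+w_j)(a_k+w_k)=a_ja_k+(a_jw_k+w_ja_k)+w_jw_k,$$
$$\mathcal E_2(\lambda a_j+\lambda w_j)=\mathcal E_2(\lambda a_j)+\lambda\mathcal E_1(\lambda a_j)\,w_j+\mathcal E_0(\lambda a_j)\,\mathcal E_2(\lambda w_j).$$
These identities define a matrix $J(a)$ and a diagonal matrix $\Gamma(a)$ such that
$$\varphi(a+w)=\varphi(a)+J(a)w+\Gamma(a)\varphi(w).\tag{3}$$

One *round* computes
$$\begin{aligned}a&=c+Ac,&D&=B+AB,\\ c'&=A^2a+D\varphi(a),&A'&=A^2+DJ(a),\qquad B'=D\,\Gamma(a),\end{aligned}\tag{4}$$
and replaces $(c,A,B)$ by $(c',A',B')$. In terms of the family tree, it merges consecutive one-child nodes in pairs and then absorbs the leaves into their parents. Let $a^{(h)}$ be the vector $a$ computed in round $h$.

**PROPERTY 4.** *For a simple system,*
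$$x=\sum_{h\ge1}a^{(h)},\qquad\operatorname{ord}a^{(h)}\ge2^h-1 .$$

**PROOF.** Substitute the right side of (2) into the term $Ax$. This gives $x=a+x'$, where
$$x'=A^2x+D\varphi(x).\tag{5}$$
In particular, $x'$ has nonnegative coefficients. Putting $x=a+x'$ into (5) and using (3) gives $x'=c'+A'x'+B'\varphi(x')$. The remainder therefore satisfies the new system, and the step can be repeated.

We claim that at the start of round $h$, the current remainder and coefficients satisfy
$$\operatorname{ord}x,\ \operatorname{ord}c\ge2^h-1,\qquad\operatorname{ord}A\ge2^{h-1},\qquad\operatorname{ord}B\ge1 .$$
This holds for $h=1$. Suppose it holds for $h$. Then $a$ and $J(a)$ have order at least $2^h-1$, while $D$ and $B'$ have positive order. By (4) and (5), both $c'$ and $x'$ have order at least
$$\min\big(2^h+(2^h-1),\ 1+2(2^h-1)\big)=2^{h+1}-1 ,$$
and $A'$ has order at least $2^h$. This proves the claim. The orders of the remainders tend to infinity, so the sum converges coefficientwise to $x$. ∎

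**CRITICAL BINARY BRANCHING.** For $x=z/2+zx^2/2$ we find $a^{(1)}=z/2$ and $a^{(2)}=z^3/8+z^5/16$. The series $a^{(3)}$ begins with $5z^7/128$.

## 4. The halving method.

We never expand the series in (4). We store the computation as a list of *gates*, the first $r$ of which are the markers. Every other gate is one of the following:

- a positive constant multiple of an earlier gate;
- a sum or a product of two earlier gates;
- $\mathcal E_m(G')$, where $m\in\{0,1,2\}$ and $G'$ is an earlier gate of the form $\lambda a_j^{(h)}$.

The first $h$ rounds take $O(r^3h)$ gates. Since there is no cancellation, zero gates are recognized by inspection. We omit them, along with factors $\mathcal E_0(0)=1$.

Every remaining gate has $0<G(1)<\infty$, so $\widehat G=G/G(1)$ is a probability generating function. The argument of an $\mathcal E_m$ gate satisfies $G'(1)\le1$ by Property 4. The algorithm keeps a counter $M_G$ for the number of independent samples from $\widehat G$ that it still owes.

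```
Halving method.

generate U uniformly on [0,1]
perform rounds h = 1,2,... until U < a_o^(1)(1) + ... + a_o^(h)(1)
H <- h
set the counter of the gate a_o^(H) to 1, and all others to 0
for each gate G other than a marker, from last to first, do
    M <- M_G
    case
    G = constant * G':  add M to M_G'
    G = G' * G'':       add M to M_G' and M to M_G''
    G = G' + G'':       generate K binomial (M, G'(1)/G(1))
                        add K to M_G' and M-K to M_G''
    G = E_m(G'):        mu <- G'(1), n <- m
                        while M > 0 do
                            generate K binomial (M, mu^n/(n! E_n(mu)))
                            add nK to M_G'
                            (M,n) <- (M-K, n+1)
return the vector of counters of the markers
```

For any simple system, we write $\nu$ for the output and $L=\log_2(1+|\nu|)$.

**PROPERTY 5.** *For a simple system, the output has generating function $x_o$. Almost surely, $H\le L$ and all counters are at most $r|\nu|$. If real arithmetic, exponentials, and uniform and binomial variates have unit cost, the expected time is $O(r^3EL+r\,EL^2)$. Without Poisson terms, the time is $O(r^3L)$ almost surely.*

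**PROOF.** By Property 4, $H$ is finite almost surely, and $P\{H=h\}=a_o^{(h)}(1)$.

Condition on $H$, fix $z\in[0,1]^r$, and consider
$$\Pi=\prod_{G\text{ not yet processed}}\widehat G(z)^{M_G}.$$
Processing a gate preserves the conditional expectation of $\Pi$. This is immediate for multiples and products. For sums it is the binomial theorem. For $G=\mathcal E_m(G')$ and $\mu=G'(1)$, we have
$$\widehat G=\sum_{n\ge m}\frac{\mu^n}{n!\,\mathcal E_m(\mu)}\,\big(\widehat{G'}\big)^n .$$
We must therefore add to $M_{G'}$ the sum of $M$ independent Poisson $(\mu)$ variables conditioned to be at least $m$. The while loop does this, because $\mu^n/(n!\,\mathcal E_n(\mu))$ is their hazard rate at $n$.

Initially $\Pi=a_o^{(H)}(z)/a_o^{(H)}(1)$, and finally $\Pi=z^\nu$. Averaging over $H$ gives $Ez^\nu=x_o(z)$.

The same argument shows that, given any intermediate state, the output has generating function $\Pi$. Hence $|\nu|\ge M_G\operatorname{ord}G$ almost surely for every gate. Taking $G=a_o^{(H)}$ gives $H\le L$. A gate of positive order has $M_G\le|\nu|$. The only gates of order zero are the $\mathcal E_0$ gates. Each of these feeds at most $r$ products, all of positive order, so its counter is at most $r|\nu|$.

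Finally, $\mathcal E_n(\mu)\le e^\mu\mu^n/n!$ and $\mu\le1$, so every hazard rate is at least $1/e$. Given the past,
$$P\{\text{the while loop makes more than }t\text{ iterations}\}\le M(1-1/e)^t .\tag{6}$$
Its conditional expected cost is thus $O(\log(2+M))$. There are at most $3rH$ such loops and $O(r^3H)$ other operations. The time bounds follow. ∎

## 5. The halving method with fair bits.

The values $G(1)$ can be doubly exponentially small, and even rational ones can have exponentially many digits. We therefore compute them only as accurately as each random decision requires.

**PROPERTY 6.** *For a simple system of size $\ell$, the values $G(1)$ in the first $h$ rounds can be computed in floating point, within relative error $2^{-t}$, in time $\operatorname{poly}(\ell,h,t)$.*

**PROOF.** Let $S=O(r^3h)$ be the number of gates. We have $\mu^m/m!\le\mathcal E_m(\mu)\le e\mu^m$ for $0<\mu\le1$. So each new gate at most doubles the largest value of $|\ln G(1)|$, apart from an additive $O(\ell)$. The binary exponents therefore need only $O(S+\log\ell)$ bits.

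Measure error by $|\ln(\text{computed value}/\text{true value})|$. Evaluate each gate from its computed inputs with additional error at most $\gamma$. A sum inherits at most the larger error of its inputs, and a product at most the sum of their errors. An $\mathcal E_m$ gate multiplies the error by at most four, since
$$0\le\frac{\mu\,\mathcal E_m'(\mu)}{\mathcal E_m(\mu)}\le\mu+m\le4,\qquad0<\mu\le2 .$$
Take $\gamma=5^{-S}2^{-t-2}$. By induction, the error at the $i$-th gate is at most $5^i\gamma$, and the computed arguments of the $\mathcal E_m$ gates stay below two.

It suffices to use $O(S+t)$ significant bits. For $\mathcal E_m(\mu)$, multiply $\mu^m$ by a truncation of $\sum_i\mu^i/(m+i)!$, a sum that lies between $1/2$ and $e^2$. The constants $e^{-\lambda}$ are also computed from their Taylor series. ∎

Consequently, the binomial parameter of a sum gate can be found within $2^{-t}$ in time $\operatorname{poly}(\ell,h,t)$. The hazard rate at $n$ is the reciprocal of $\sum_i\mu^i\,n!/(n+i)!$, and it can be found within $2^{-t}$ in time $\operatorname{poly}(\ell,h,n,t)$.

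We use the following published result: *a binomial $(M,1/2)$ variate can be generated exactly from fair bits in expected time polynomial in $\log(2+M)$* (Bringmann et al., 2014). The next reduction is essentially that of Farach-Colton and Tsai (2015).

**PROPERTY 7.** *If $p\in[0,1]$ can be computed within $2^{-t}$ in time $\operatorname{poly}(s,t)$ for every $t$, then a binomial $(M,p)$ variate can be generated exactly in expected time $\operatorname{poly}(s,\log(2+M))$. A hypergeometric variate for an urn of $M$ balls can be generated exactly in expected time $\operatorname{poly}(\log(2+M))$.*

**PROOF.** For the binomial, we count how many of $M$ uniform points lie below $p$. At stage $t$, split each undecided dyadic interval in two, dividing its points by a binomial $(\cdot,1/2)$ variate. Compute $p$ within $2^{-t}$. All but at most four intervals of length $2^{-t}$ are now known to lie on one side of $p$. Stop when the undecided intervals contain no point. We continue beyond stage $t$ with probability at most $4M2^{-t}$.

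For the hypergeometric, give the balls independent uniform labels, and let the sample consist of the balls with the smallest labels. Split the balls of each colour by the first bit of their labels. Either the lower part contains the whole sample, or it is contained in the sample. In both cases only one part remains undecided, and we continue in it with the next bit. We stop when the sample is determined. More than $t$ stages are needed only if two labels share their first $t$ bits, which has probability at most $M^22^{-t}$. ∎

**PROPERTY 8.** *For a simple system of size $\ell$, the halving method can be implemented exactly with fair bits in expected time at most $C\,E(\ell+L)^C$.*

**PROOF.** To compare $U$ with the $h$-th partial sum, reveal $t$ bits of $U$ and compute the sum within $2^{-t}$, for $t=1,2,\dots$, until the answer is certain. Stage $t$ fails only if $U$ is within $3\cdot2^{-t}$ of the sum.

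The stages $t\le h+1$ cost $\operatorname{poly}(\ell,h)$, and they are performed only for $h\le H\le L$. All later stages together have expected cost at most
$$\sum_{h\ge1}\ \sum_{t>h}6\cdot2^{-t}\operatorname{poly}(\ell,h,t)\le\operatorname{poly}(\ell).$$

By Properties 6 and 7 and by (6), the conditional expected cost of processing a gate $G$, given the past, is at most $\operatorname{poly}(\ell,H,\log(2+M_G))$. Sum over the $O(r^3H)$ gates, use $H\le L$ and $M_G\le r2^L$, and take expectations. ∎

**PROOF OF PROPERTY 1.** Apply the halving method to the expanded process, and return $(\nu_1,\dots,\nu_d)$. Property 5 gives the distribution. Properties 8 and 3 give the two time bounds. ∎

**THE DEPENDENCE ON $\kappa$.** Take $\kappa$ types, and start with 16 individuals of type 1. Each individual has zero or two children of its own type, with equal probabilities. An individual of type $i<\kappa$ also has one child of type $i+1$.

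Put $N_0=16$. Given $N_{i-1}=k$, the count $N_i$ is distributed as the time a simple random walk takes to reach $-k$. By Kolmogorov's inequality, it is at most $k^{3/2}$ with probability at most $k^{-1/2}$. Since $\sum_{i\ge0}4^{-(3/2)^i}<1/2$, the output has at least $4(3/2)^\kappa$ bits with probability at least $1/2$. The description has only $O(\kappa\log(1+\kappa))$ bits.

**PROCESSES THAT MAY SURVIVE.** If the description has no line of form (e), the extinction hypothesis can be dropped from the first bound of Property 1. For finitely many offspring rules with rational probabilities, Etessami, Stewart and Yannakakis (2017) compute the extinction probability within $2^{-t}$ in time polynomial in $t$ and the input length. We first compare $U$ with this probability, which is $x_o(1)$, and report survival if $U$ is larger. Otherwise we proceed as before. The proof is unchanged, with $\log(1+|N|)$ read as zero on the event of survival.

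## 6. Pushdown automata.

To prove Property 2, we generate a run of random length without writing it out, and then cut it after exactly $n$ steps.

**A SYSTEM FOR THE STOPPED RUN.** Let the automaton write the name of each move that it makes. Before each step, independently with probability $\varepsilon=1/(2n)$, it writes the letter $\dagger$ and stops. The number $\tau$ of steps made is independent of the underlying run, and
$$P\{\tau\ge n\}\ge1/2,\qquad E\tau\le2n .$$

We use the standard conversion of an automaton to a grammar (see Esparza, Kučera and Mayr, 2006). Start in state $q$ with only $X$ on the stack, and run until the stack empties or the stop occurs. The outcome $e$ is the final state in the first case, and $\dagger$ in the second. Let $x[q,X,e]$ be the formal sum of the words written with outcome $e$, weighted by their probabilities.

A move $m$ from $(q,X)$ to state $q'$, with probability $p_m$, contributes to $x[q,X,e]$ the factor $(1-\varepsilon)p_m$ times
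$$\begin{cases}
1_{e=q'}\,m,&\text{if it removes }X,\\[2pt]
m\,x[q',Y,e],&\text{if it replaces }X\text{ by }Y,\\[2pt]
\sum_{q''}m\,x[q',Y,q'']\,x[q'',Z,e]+1_{e=\dagger}\,m\,x[q',Y,\dagger],&\text{if it replaces }X\text{ by }Y\text{ on top of }Z.
\end{cases}$$
When $e=\dagger$, there is also the one-letter word $\dagger$, with weight $\varepsilon$.

Let $o=[q_0,X_0,\dagger]$, where $(q_0,X_0)$ is the initial configuration. Then $x_o$ has total weight one. If letters are read as commuting markers, and the dimensions are padded with zeros, we have a simple system without Poisson terms. Its size $\ell$ is polynomial in the length of the automaton and in $\log n$.

**KEEPING THE LETTERS IN ORDER.** Let the entries of $c$, $A$ and $B$ be weighted sums of words with zero, one and two gaps, respectively. Initially these words are $\dagger$, $m$, $m\square$ and $m\square\square$. Interpret multiplication as substitution into a specified gap. In particular, a coefficient of $x_jx_k$ receives $x_j$ in its first gap and $x_k$ in its second.

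Substitution is associative and distributes over sums. For an entry $F$ with two gaps,
$$F[a_j+w_j,\,a_k+w_k]=F[a_j,a_k]+F[a_j,w_k]+F[w_j,a_k]+F[w_j,w_k].$$
This replaces (3), with $\Gamma$ the identity and with $DJ(a)$ made up of the one-gap terms $F[a_j,\square]$ and $F[\square,a_k]$. The proof of Property 4 now applies to sums of words, with order meaning the least number of letters.

We obtain $x_o=\sum_ha_o^{(h)}$, together with a circuit of $O(r^3h)$ gates for the first $h$ rounds. Its inputs are the initial words, and its other gates are multiples, sums and substitutions. The total weight $G(1)$ is multiplicative under substitution, so Sections 4 and 5 apply with substitutions treated as products.

A *derivation* from a gate is a random tree whose nodes are labelled by gates. A node labelled by a multiple has its input as its only child. A substitution node has both inputs as children. A node labelled by a sum $G=G'+G''$ independently chooses one child, namely $G'$ with probability $p_G=G'(1)/G(1)$, and $G''$ otherwise.

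By induction, the word produced by a derivation from $G$ has law $G/G(1)$. A derivation from $a_o^{(H)}$ therefore produces the stopped run. Nodes with the same label are never ancestors of one another, and each produces at least one letter. So each label occurs at most $\tau+1$ times.

**RECORDS.** The gaps divide the word of a node into at most three *segments*, possibly empty. If $w$ is $v$ or a descendant of $v$, each segment of $w$ lies in a definite segment of $v$. Call this map the *placement* of $w$ in $v$. There are at most 27 placements for each gate. The placement of a child is determined by the placement and label of its parent and by which input it represents.

The *record* of $v$ lists, for each gate $G$ and placement $\pi$, the number $M(G,\pi)$ of such nodes in the subtree of $v$. For sum gates it also lists the number $K(G,\pi)$ of these nodes that chose the first input. The record determines how often each letter occurs in each segment of $v$.

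**PROPERTY 9.** *Consider a derivation from a substitution gate, with root $v$, in a circuit of $S$ gates. Given the record of $v$, with entries at most $M^*$, the records of its two children can be generated from their exact joint conditional law in expected time $\operatorname{poly}(S,\log(2+M^*))$.*

**PROOF.** Reveal the derivation gate by gate, from last to first. The numbers $M(G,\pi)$ are determined by the counts at later gates. Given these, the $K(G,\pi)$ are independent binomials. A possible record therefore has probability
$$\prod_{G,\pi}\binom{M(G,\pi)}{K(G,\pi)}\,p_G^{K(G,\pi)}(1-p_G)^{M(G,\pi)-K(G,\pi)},\tag{7}$$
where $G$ runs over the sum gates.

Give each node strictly below $v$ a finer tag $\sigma$, consisting of the child of $v$ whose subtree contains it and its placement in that child. The tag determines the placement $\pi$ in $v$, and we write $\sigma\to\pi$. The two records of the children are exactly the counts $M(G,\sigma)$ and $K(G,\sigma)$. Their joint probability is (7) with $\sigma$ in place of $\pi$.

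Take a pair of records consistent with the record of $v$, and divide its probability by (7). The powers of $p_G$ and $1-p_G$ cancel, leaving the conditional probability
$$\prod_{G,\pi}\ \frac{\prod_{\sigma\to\pi}\binom{M(G,\sigma)}{K(G,\sigma)}}{\binom{M(G,\pi)}{K(G,\pi)}} .\tag{8}$$

To generate from (8), again pass through the gates from last to first. On reaching $G$, the numbers $M(G,\sigma)$ are known, and by induction those with $\sigma\to\pi$ add up to $M(G,\pi)$. At a sum gate, distribute the $K(G,\pi)$ first choices among these tags by sampling without replacement. This takes a bounded number of hypergeometric variates per gate, and the product of their probabilities is (8). Property 7 gives the time bound. ∎

Hypergeometric splitting of an unwritten sequence appears in Goldreich, Goldwasser and Nussboim (2010) and in Bodini and Durand (2026). The letters of our word are not exchangeable, which is why we split the choices at the gates and keep track of placements.

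**PROOF OF PROPERTY 2.** Run the halving method on the circuit, retaining its counters and binomial outcomes. The word of the root has only one segment, so these numbers form the record of the root. They determine $\tau$.

Repeat until $\tau\ge n$, which takes at most two trials on average. This event is independent of the underlying run. The first $n$ letters of the accepted word are therefore distributed as the first $n$ moves of the automaton.

We count these letters by descending in the derivation. At each stage we hold a node $v$, its record, and the task of counting the letters in a prefix, of known length, of one segment of $v$.

- At a multiple or a sum, the record determines the child and its record. We move to that child.
- At a substitution, we generate the records of both children by Property 9. The current segment is a concatenation, in a known order, of at most three segments of the children, whose letter counts are now known. We add the counts of those lying wholly inside the prefix. If part of the prefix remains, we continue in the next segment.
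- At an input gate, we read off the answer.

Everything revealed so far, including the choice of $v$, depends on the subtree of $v$ only through its record. Given what has been revealed, that subtree is thus a derivation conditioned on its record. This justifies each use of Property 9.

The descent visits each gate at most once, all counts are at most $\tau+1$, and $H\le\log_2(\tau+2)$. By Properties 8 and 9, one trial, including the descent if it is accepted, has expected cost at most
$$C\,E\big(\ell+\log(\tau+2)\big)^C\le\operatorname{poly}(\ell,\log n).$$
The trials are independent, so the total expected cost is at most twice this. ∎

**TWO STACKS.** A deterministic automaton with two stacks simulates a Turing machine with constant overhead. An extension of Property 2 to two stacks would therefore put every exponential-time problem in randomized polynomial time.
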